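# The exact residual radius of Newton's method with exact line searches for the quadratic matrix equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the residual of a starting matrix must be to guarantee that Newton's method with exact line searches converges to a solvent of $AX^2+BX+C=0$. We treat complex matrices of order $n\ge2$, under a nondegeneracy assumption that holds whenever $A$ is nonsingular. The sharp bound is the Frobenius distance from $C$ to the constant terms that give fewer simple solvents than a generic one. If $A$ is nonsingular and $B$ is not a multiple of $A$, the bound is positive exactly when the $2n$ eigenvalues are distinct and their eigenvectors satisfy the Haar condition. It is zero for a standard damped mass–spring problem, where open sets of starting matrices with arbitrarily small residual are sent to infinity. For hyperbolic equations we compute the sharp bound for each of the two extreme solvents. We also determine when there is a residual threshold below which full Newton or two-step Šamanskii iterations converge with nonincreasing residual.

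*MSC:* 65F45; 65H10; 15A24

*Keywords:* Quadratic matrix equation; Solvent; Newton's method; Exact line search; Šamanskii technique; Haar condition

## 1. Introduction

This paper concerns the equation

$$F(X):=AX^2+BX+C=0,\qquad A,B,C\in\mathbb C^{n\times n},\quad n\ge2. \tag{1.1}$$

It arises in quasi-birth–death processes and in the eigenvalue problem for $Q(\lambda)=\lambda^2A+\lambda B+C$; see [7,19]. A solution $S$ is called a *solvent*, and it is *simple* if the derivative $F'(S)$ is regular, that is, invertible. Throughout, $\|\cdot\|$ is the Frobenius norm.

Newton's method for (1.1) was studied by Davis [3] and by Kratz and Stickel [11]. Higham and Kim [8] improved its global behavior by exact line searches, which Benner and Byers [1] had used for Riccati equations. Long, Hu and Zhang [13] proposed to drop the line search near a simple solvent, where the step length tends to 1, and to take a full Newton step or a Šamanskii step instead. Their algorithms recognize nearness by a test $\|F(X_k)\|<\varepsilon_0$.

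The convergence results known to us give sufficient conditions. Some require the sign structure of a Markov chain [6,12]. Others require a compact sublevel set on which the derivative is regular [16], or a residual that is small in terms of the least singular value of the derivative [11,17]. For a polynomial in one complex variable, Smale [18] gave a sufficient residual bound in terms of the critical values. None of these results says what a small residual alone guarantees for (1.1).

It may guarantee very little. Take

$$A=I_2,\qquad B=\begin{pmatrix}5&0\\0&6\end{pmatrix},\qquad C=4I_2,\qquad X_w=\begin{pmatrix}-5&-4/w\\ w&0\end{pmatrix}. \tag{1.2}$$

This equation is overdamped and has four solvents, all simple and diagonal. By the Cayley–Hamilton theorem $F(X_w)=we_2e_1^T$, so the residual tends to zero as $w\to0$ while $X_w$ tends to infinity. We shall see that, for small $w$, the line search method started near $X_w$ drives the residual to zero without approaching a solvent.

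We therefore ask for the largest $\rho$ such that the method converges to a solvent from every $X_0$ with $\|F(X_0)\|<\rho$. Under assumption (2.1) below, which is automatic for nonsingular $A$, we obtain the following results.

1. The radius $\rho$ is the distance from $C$ to the constant terms at which simple solvents are lost. The analogous radius for one simple solvent is its radius of analyticity as a function of $C$ (Theorem 3.1).
2. For nonsingular $A$, whether $\rho>0$ can be read from the eigenvalues and eigenvectors of $Q$ (Theorem 3.2).
3. For hyperbolic $Q$, the radius of each of the two extreme solvents is $\max_{\mu\in\mathbb R}\lambda_{\min}(-Q(\mu))$ (Theorem 3.3).
4. A threshold $\varepsilon_0$ below which the fast steps of [13] converge with nonincreasing residual exists if and only if $\rho>0$, and it cannot exceed $\rho$ (Theorem 3.4).

Convergence inside the radius follows the classical compactness argument [16]. The main point is the converse, since solvents can be lost at infinity while every derivative remains regular. For general polynomial maps, such loss of properness was studied by Jelonek [10]. Our proof uses the topological triviality of a domain of attraction, an idea from stability theory [20].

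Section 2 contains notation and lemmas, and Section 3 the four theorems. In Section 4 we apply them to (1.2) and to two test problems of [13]. Section 5 concludes.

## 2. Notation and lemmas

We assume throughout that

$$\det Q(\lambda)\not\equiv0\qquad\text{and}\qquad \det F'(X)\not\equiv0, \tag{2.1}$$

where $F'(X)[E]=AEX+(AX+B)E$. Both conditions hold if $A$ is nonsingular. We write

$$\mathbb B_r=\{R\in\mathbb C^{n\times n}:\|R\|<r\},\qquad L_r=F^{-1}(\mathbb B_r).$$

A *component* is a connected component.

**Algorithm 2.1** (*Newton's method with exact line searches* [8]).

- step 0: Choose $X_0$ and put $k=0$.
- step 1: Stop if $F(X_k)=0$.
- step 2: Compute $E_k=-F'(X_k)^{-1}[F(X_k)]$.
- step 3: Let $t_k$ minimize $\|F(X_k+sE_k)\|$ over $s\in[0,2]$.
- step 4: Put $X_{k+1}=X_k+t_kE_k$, increase $k$ and return to step 1.

We write $X_{k+1}=T(X_k)$, and $T(S)=S$ at a solvent. An iteration *succeeds* from $X_0$ if every derivative that it has to invert is regular and the iterates converge to a solvent.

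Suppose that $g$ is holomorphic on $\mathbb B_r$ and $F(g(R))=R$. Then $g(\mathbb B_r)$ is open and connected. It is also closed in $L_r$, because it equals $\{X\in L_r:g(F(X))=X\}$. Hence it is a component of $L_r$, and $F'$ is regular on it. We call such a component a *sheet*.

**Definition 2.1.** The *residual radius* $\rho$ is the supremum of the $r\ge0$ such that Algorithm 2.1 succeeds from every point of $L_r$. For a simple solvent $S$, the radius $\rho(S)$ is the supremum of the $r>0$ such that it succeeds from every point of the component of $L_r$ containing $S$.

We recall some standard algebra [4,7,8]. Define the binary forms

$$f_R=\det\bigl(\lambda^2A+\lambda\xi B+\xi^2(C-R)\bigr),$$

$$p_X=\det(\lambda I-\xi X),\qquad q_X=\det\bigl(\lambda A+\xi(AX+B)\bigr).$$

We have $Q(\lambda)-F(X)=(\lambda A+AX+B)(\lambda I-X)$, and $F'(X)$ has the matrix $X^T\otimes A+I\otimes(AX+B)$. If $x_1,\dots,x_n$ are the eigenvalues of $X$, it follows that

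$$f_{F(X)}=p_Xq_X,\qquad \det F'(X)=\prod_{i=1}^nq_X(x_i,1)=\operatorname{Res}(p_X,q_X). \tag{2.2}$$

The form $f_R$ is the determinant of the pencil

$$\lambda\begin{pmatrix}I&0\\0&A\end{pmatrix}-\xi\begin{pmatrix}0&I\\R-C&-B\end{pmatrix}. \tag{2.3}$$

The *graph* of $X$, meaning the range of $\binom IX$, is a deflating subspace of (2.3) if and only if $F(X)=R$. Its eigenvalues are then the zeros of $p_X$. If $F'(X)$ is regular, these are disjoint from the other eigenvalues by (2.2). In that case $X$ is determined by $R$ and $p_X$.

**Lemma 2.1.** *Let $F'(X)$ be regular, let $F(X)\ne0$, and let $E$ be the Newton correction. Then $\|F(X+sE)\|$ has a unique minimizer $t$ on $[0,2]$ and decreases strictly on $[0,t]$. Moreover $t>0$ and*

$$\|F(X+tE)\|\le(1-t/2)\|F(X)\|. \tag{2.4}$$

**Proof.** Put $c(s)=F(X+sE)=(1-s)F(X)+s^2AE^2$. With $u=s/2$,

$$c(s)=(1-u)^2c(0)+u^2c(2).$$

If $c(2)=0$, everything holds with $t=2$. Otherwise let $a=\|c(0)\|^2$, $e=\|c(2)\|^2$ and $b=\operatorname{Re}\langle c(0),c(2)\rangle$. Then $ae>0$ and $b^2\le ae$. For $z=u/(1-u)$,

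$$\frac{d}{du}\|c\|^2=4(1-u)^3\,(ez^3-bz^2+bz-a).$$

The cubic has one or three positive zeros, counted with multiplicity. Three positive numbers satisfy

$$(z_1+z_2+z_3)(z_1z_2+z_1z_3+z_2z_3)\ge9z_1z_2z_3,$$

so three positive zeros would give $b^2\ge9ae$. Hence there is exactly one. This proves the first assertion, with $0<t<2$.

At the minimizer, $\operatorname{Re}\langle c(t),c'(t)\rangle=0$. Take the real inner product of $c(t)$ with the identity $c(t)-\frac t2c'(t)=(1-\frac t2)c(0)$. The Cauchy–Schwarz inequality then gives (2.4). □

**Lemma 2.2.** *Let $\Omega$ be a component of $L_r$ on which $F'$ is regular.*

(i) *The map $T$ is continuous on $\Omega$, and the segment from $X\in\Omega$ to $T(X)$ lies in $\Omega$.*

(ii) *For $X_0\in\Omega$, either $X_k$ converges quadratically to a solvent in $\Omega$, or $\|X_k\|\to\infty$.*

(iii) *If Algorithm 2.1 succeeds from every point of $\Omega$, then $\Omega$ is simply connected.*

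**Proof.** (i) Away from solvents, $t$ is continuous because the minimizer is unique. At a solvent, continuity follows from $\|T(X)-X\|\le2\|E\|$. The segment lies in $L_r$ by Lemma 2.1, and therefore in $\Omega$.

(ii) Near a solvent $S\in\Omega$ we have $\|F(T(X))\|\le\|AE^2\|=O(\|X-S\|^2)$. By the inverse function theorem, $\|T(X)-S\|=O(\|X-S\|^2)$. So $S$ is the center of an open ball $W_S\subset\Omega$ on which $T$ at least halves the distance to $S$.

If $\|X_k\|\not\to\infty$, the sequence has a limit point $X_*$. It lies in $\Omega$, since the residual norms do not increase and $\Omega$ is closed in $L_r$. By continuity,

$$\|F(T(X_*))\|=\lim_k\|F(X_k)\|=\|F(X_*)\|.$$

Lemma 2.1 forces $F(X_*)=0$. The sequence thus enters $W_{X_*}$ and converges quadratically.

(iii) The balls $W_S$ are disjoint, because an orbit has only one limit. Let $W$ be their union. The open sets $\{X\in\Omega:T^k(X)\in W\}$ increase with $k$ and cover $\Omega$. By compactness, some $T^k$ maps a given loop into $W$, and hence into one ball. By (i), the loop is homotopic in $\Omega$ to its image. □

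**Lemma 2.3.** *If $F'$ is singular at a point of an open set, then it is singular at a point of that set which is not a solvent.*

**Proof.** By (2.1) and (2.2), the trace and determinant of a solvent take finitely many values. Since $n\ge2$, the solvents lie in an algebraic set of codimension two. The zero set of $\det F'$ has codimension one at each of its points. □

The next lemma is the main step.

**Lemma 2.4.** *A simply connected component $\Omega$ of $L_r$ on which $F'$ is regular is a sheet.*

**Proof.** A zero-free holomorphic function $h$ on $\Omega$ has a holomorphic logarithm. The argument principle therefore gives the following fact.

(∗) If $X(z)$ maps a punctured disc $0<|z|<\eta$ holomorphically into $\Omega$, then $h(X(z))$ does not extend holomorphically to $z=0$ with value $0$.

*Step 1. For every $r'<r$, the function $|\det F'|$ is bounded away from zero on $\Omega\cap L_{r'}$.*

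We use the curve selection lemma [2, Proposition 8.1.13]: a point in the closure of a semialgebraic set is the value at $0$ of a real analytic arc that lies in the set for small positive parameters.

Suppose the claim fails. Components of semialgebraic sets are semialgebraic, so the set

$$\left\{\left(\frac{X}{1+\|X\|^2},\ \frac1{1+\|X\|^2},\ \det F'(X)\right):X\in\Omega\cap L_{r'}\right\}$$

is semialgebraic. Its closure contains a point with last coordinate zero. Select an arc at that point and divide its first coordinate by its second. This gives a convergent Laurent series $X(z)$, with at most a pole at $0$, such that $X(z)\in\Omega\cap L_{r'}$ for small $z>0$ and $\det F'(X(z))\to0$ as $z\downarrow0$.

Now let $z$ be complex. The functions $F(X(z))$ and $\det F'(X(z))$ are meromorphic and are bounded for small $z>0$, so they are holomorphic at $0$. The first has norm at most $r'$ there. Hence $X(z)$ maps a small punctured disc into $L_r$, and by connectedness into $\Omega$. This contradicts (∗) for $h=\det F'$.

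*Step 2. The spectrum of $X\in\Omega$ extends to a single-valued function of the residual on $\mathbb B_r$.*

Let $\mathbb P^n$ be the projective space of binary forms of degree $n$, and put

$$Y=\{(R,[p])\in\mathbb B_r\times\mathbb P^n:\ f_R=pq\ \text{for a form }q\text{ of degree }n\},$$

where $q=0$ is allowed. Multiplication by $p\ne0$ is an injective linear map that depends continuously on $p$. Hence $Y$ is closed and $q$ is a continuous function of $(R,p)$. In particular, the projection $\pi:Y\to\mathbb B_r$ is proper. The function $D=\operatorname{Res}(p,q)$ is unchanged under $(p,q)\mapsto(cp,q/c)$, so it is well defined and continuous on $Y$.

Let $Y^\circ=\{D\ne0\}$. At a point of $Y^\circ$ the pencil (2.3) is regular, and $p$ selects $n$ of its eigenvalues, disjoint from the other $n$. Such a group of eigenvalues continues uniquely under small changes of $R$. Thus $\pi$ is a local homeomorphism on $Y^\circ$ and makes it a complex manifold. The corresponding deflating subspace $\mathcal V$ varies holomorphically, since its spectral projector is a contour integral.

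Let $Z\subset Y^\circ$ be the set where $\mathcal V$ is not a graph. In a local holomorphic basis $\binom{V_1}{V_2}$ of $\mathcal V$, it is given by $\det V_1=0$. By the facts following (2.3),

$$\Phi(X)=(F(X),[p_X])$$

maps $\{X\in L_r:F'(X)\text{ regular}\}$ biholomorphically onto $Y^\circ\setminus Z$. Its inverse is $V_2V_1^{-1}$.

Let $Y_0$ be the component of $Y^\circ$ containing $\Phi(\Omega)$. The complement of a proper analytic subset of a connected complex manifold is connected and dense. Therefore $\Phi(\Omega)=Y_0\setminus Z$, and this set is dense in $Y_0$.

By (2.2), $D\circ\Phi=\det F'$. Step 1 shows that $D$ has no zero on the closure of $Y_0$ in $Y$, so $Y_0$ is closed in $Y$. Hence $\pi:Y_0\to\mathbb B_r$ is a proper local homeomorphism, and so a covering. It is bijective because the ball is simply connected.

*Step 3. The subspace $\mathcal V$ is a graph at every point of $Y_0$.*

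Identify $Y_0$ with $\mathbb B_r$. Every holomorphic vector bundle on a ball is trivial [5], so $\mathcal V$ has a global holomorphic basis $\binom{V_1}{V_2}$. Put $\delta=\det V_1$. Then $F$ maps $\Omega$ biholomorphically onto $\{R\in\mathbb B_r:\delta(R)\ne0\}$.

Suppose that $\delta(R_0)=0$. Choose a complex line through $R_0$ on which $\delta$ does not vanish identically. A small punctured disc about $R_0$ in this line lifts to $\Omega$, contradicting (∗) for $h=\delta\circ F$. So $\delta$ has no zeros, and $\Omega$ is a sheet. □

Let $\nu(R)$ be the number of solutions of $F(X)=R$ at which $F'$ is regular. By (2.1), the polynomial map $F$ is dominant. Hence there are an integer $d\ge1$ and a nonzero polynomial $P$ such that $F(X)=R$ has exactly $d$ solutions, all regular, whenever $P(R)\ne0$ [15, Chapter 3]. The inverse function theorem gives $\nu\le d$ everywhere. Define

$$\Sigma=\{C':\ AX^2+BX+C'=0\text{ has fewer than }d\text{ simple solvents}\}.$$

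Both $d$ and $\Sigma$ depend only on $A$ and $B$, and $\nu(R)<d$ means $C-R\in\Sigma$.

**Lemma 2.5.** *The set $\Sigma$ is closed, and $F$ is a $d$-fold holomorphic covering over $\{R:\nu(R)=d\}$.*

**Proof.** If $\nu(R_0)=d$, then $F$ has $d$ holomorphic local inverses with disjoint images on a small ball $U$ about $R_0$. These images are open and closed in $F^{-1}(U)$, so the rest of $F^{-1}(U)$ is open. If it were nonempty, it would contain a point where $F'$ is regular. Then $\nu$ would exceed $d$ somewhere. □

If $A$ is nonsingular and $Q$ has $2n$ distinct eigenvalues, then for small $R$ the polynomial $Q-R$ has holomorphic eigenpairs $(\lambda_j(R),v_j(R))$, $1\le j\le2n$. We omit the argument when $R=0$.

**Lemma 2.6.** *In this situation, let $\{v_j:j\in K\}$ be minimally linearly dependent, with $|K|\ge3$ and nontrivial relation $\sum_Kc_jv_j=0$. Let $u\ne0$ satisfy $u^Tv_j=0$ for $j\in K$. Then the function $R\mapsto u^T\sum_Kc_jv_j(R)$ has nonzero derivative at $0$.*

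**Proof.** The kernel of $Q(\lambda_j)$ is spanned by $v_j$, so there is $y_j$ with $y_j^TQ(\lambda_j)=u^T$. Since $\lambda_j$ is simple, adding a multiple of a left eigenvector achieves $y_j^TQ'(\lambda_j)v_j=0$. Differentiation of $(Q(\lambda_j(R))-R)v_j(R)=0$ in a direction $G$ then gives

$$u^T\dot v_j=y_j^TGv_j.$$

If the derivative in question is zero, then $\sum_Kc_jy_j^TGv_j=0$ for all $G$, that is, $\sum_Kc_jv_jy_j^T=0$. Each column of this identity is a linear relation among the $v_j$. By minimality the relation is unique up to a factor and all $c_j\ne0$. So all $y_j$ equal one vector $y$.

The quadratic $y^TQ(\lambda)-u^T$ now has at least three zeros, and hence $y^TA=0$. This gives $y=0$ and $u=0$, a contradiction. □

## 3. The residual radius and the switching threshold

**Theorem 3.1.** *Assume $n\ge2$ and (2.1).*

(i) *Algorithm 2.1 succeeds from every point of a component of $L_r$ if and only if that component is a sheet. The convergence is then quadratic.*

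(ii) *For a simple solvent $S$, the number $\rho(S)$ is the radius of the largest ball $\mathbb B_r$ carrying a holomorphic map $g$ with $g(0)=S$ and $F(g(R))=R$.*

(iii) $\rho=\operatorname{dist}(C,\Sigma)$.

**Proof.** On a sheet $g(\mathbb B_r)$, the iterates remain in the compact set $\{g(R):\|R\|\le\|F(X_0)\|\}$. They converge quadratically by Lemma 2.2(ii).

Conversely, suppose that the algorithm succeeds throughout a component. Then $F'$ is regular there by Lemma 2.3. The component is simply connected by Lemma 2.2(iii), and it is a sheet by Lemma 2.4. This proves (i), and (ii) follows from the definition of a sheet.

If every component of $L_r$ is a sheet, then $\nu$ is constant on $\mathbb B_r$ and so equals its generic value $d$. Conversely, if $\nu=d$ on $\mathbb B_r$, then $F:L_r\to\mathbb B_r$ is a covering by Lemma 2.5. A covering of a ball is trivial, so all components are sheets. Together with (i), this proves (iii). □

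The eigenvectors of $Q$ satisfy the *Haar condition* if any $n$ of them are linearly independent. It is known that $2n$ distinct eigenvalues and the Haar condition yield $\binom{2n}n$ solvents [4,7]. To identify $\Sigma$, we must decide whether this count can be reached by changing $C$ alone.

**Theorem 3.2.** *Let $n\ge2$ and let $A$ be nonsingular.*

(i) *If $B$ is a scalar multiple of $A$, then $d=2^n$. In this case $\rho>0$ if and only if $Q$ has $2n$ distinct eigenvalues.*

(ii) *Otherwise $d=\binom{2n}n$. In this case $\rho>0$ if and only if $Q$ has $2n$ distinct eigenvalues and their eigenvectors satisfy the Haar condition.*

(iii) *In case (ii), suppose that the eigenvalues are distinct. For all small $r>0$, the set $L_r$ has exactly $\binom{2n}n$ components $\Omega_J$, one for each set $J$ of $n$ eigenvalues. If the eigenvectors belonging to $J$ are independent, then $\Omega_J$ is a sheet. If they are dependent, then $\Omega_J$ contains matrices of arbitrarily small residual but no solvent. From every point of such a component, Algorithm 2.1 is well defined and $\|X_k\|\to\infty$.*

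**Proof.** By Theorem 3.1 and Lemma 2.5, $\rho>0$ if and only if (1.1) has $d$ simple solvents.

(i) For $B=\beta A$, the equation is $(X+\frac\beta2I)^2=M$, where $M=\frac{\beta^2}4I-A^{-1}C$. A square root of $M$ is a simple solution exactly when no two of its eigenvalues, possibly the same one twice, add up to zero. It is then determined by its spectrum. So there is no simple solvent if $M$ is singular, and there are at most $2^m$ if $M$ has $m$ distinct eigenvalues. The number is $2^n$ exactly when $M$ is nonsingular with distinct eigenvalues. This is equivalent to $Q$ having $2n$ distinct eigenvalues.

(ii) A simple solvent is determined by a choice of $n$ of the $2n$ eigenvalues that does not separate equal eigenvalues. A multiple eigenvalue therefore leaves fewer than $\binom{2n}n$ simple solvents.

Suppose that the eigenvalues are distinct. For $|J|=n$ and small $R$, put

$$V_J(R)=[v_j(R)]_{j\in J},\qquad\delta_J(R)=\det V_J(R).$$

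The solutions of $F(X)=R$ are precisely the matrices

$$X_J(R)=V_J(R)\operatorname{diag}(\lambda_j(R))_{j\in J}V_J(R)^{-1}\qquad\text{with }\delta_J(R)\ne0, \tag{3.1}$$

and $F'$ is regular at each of them by (2.2). We claim that no $\delta_J$ vanishes identically.

If the claim fails, take a minimal $K\subset J$ such that the vectors $v_j(R)$, $j\in K$, are dependent for all small $R$. Then $2\le|K|\le n$.

Suppose that $|K|=2$, say $K=\{1,2\}$. Subtracting the two eigenvalue equations gives

$$\bigl((\lambda_1(R)+\lambda_2(R))A+B\bigr)v_1(R)=0.$$

Every vector $v$ near $v_1$ is a multiple of some $v_1(R)$: take $R=Q(\lambda_1)vv^*/(v^*v)$. Thus an open set of vectors consists of eigenvectors of $A^{-1}B$. This makes $A^{-1}B$ scalar, which is excluded.

Suppose that $|K|\ge3$. After a small change of $C$, every proper subset of $\{v_j:j\in K\}$ is independent at $R=0$. Near $0$ there is then a holomorphic relation $\sum_Kc_j(R)v_j(R)=0$ with all $c_j(0)\ne0$. Since $|K|\le n$, some $u\ne0$ satisfies $u^Tv_j=0$ for all $j\in K$. Differentiating the relation and multiplying by $u^T$ contradicts Lemma 2.6. The claim is proved.

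There is always a constant term giving distinct eigenvalues: triangularize $A^{-1}B$ and choose $A^{-1}C'$ to be a generic diagonal matrix in the same basis. By the claim, a nearby constant term gives $\binom{2n}n$ simple solvents. This proves (ii).

(iii) Put $\Omega_J=\{X_J(R):R\in\mathbb B_r,\ \delta_J(R)\ne0\}$. By (3.1), these sets are open and disjoint, and they cover $L_r$. By the claim, $\{\delta_J\ne0\}$ is connected and dense in $\mathbb B_r$. So the $\Omega_J$ are the components, and each contains matrices of arbitrarily small residual. If $\delta_J(0)\ne0$, then $\Omega_J$ is a sheet for small $r$. If $\delta_J(0)=0$, it contains no solvent, and Lemma 2.2(ii) applies. □

An individual solvent can have a large radius even when $\rho=0$. Recall that $Q$ is *hyperbolic* if $A$ is Hermitian positive definite, $B$ and $C$ are Hermitian, and

$$\gamma:=\max_{\mu\in\mathbb R}\lambda_{\min}(-Q(\mu))>0. \tag{3.2}$$

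Its eigenvalues are then real and semisimple [14,19]. The function maximized in (3.2) is concave, so $\gamma$ is easy to compute. Related distance problems are treated in [9].

**Theorem 3.3.** *Let $n\ge2$, let $Q$ be hyperbolic, and let $\mu$ attain (3.2). Put*

$$\Omega_\pm=\{X:\ \|F(X)\|<\gamma,\ \ \pm(\operatorname{Re}\lambda-\mu)>0\text{ for every eigenvalue }\lambda\text{ of }X\}.$$

*Each of these two sets contains exactly one solvent $S_\pm$, and Algorithm 2.1 converges quadratically to $S_\pm$ from every point of $\Omega_\pm$. Moreover,*

$$\rho(S_+)=\rho(S_-)=\gamma.$$

For an overdamped problem, $S_+$ is the minimal solvent and $S_-$ the dominant one.

**Proof.** After replacing $X$ by $X+\mu I$, we may assume that $\mu=0$ and $\lambda_{\max}(C)=-\gamma$. The first half of the proof is a case of the classical factorization of polynomials with separated numerical range [14]. We give a direct argument.

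Let $\|R\|<\gamma$. For real $y$, the Hermitian part of $Q(iy)-R$ is negative definite, so (2.3) has no imaginary eigenvalue. Hence $\mathbb C^{2n}=\mathcal V_+\oplus\mathcal V_-$, where $\mathcal V_\pm$ are the spectral subspaces for the right and left half-planes. They depend holomorphically on $R$.

Suppose that $\binom0u\in\mathcal V_-$. The solution of

$$Ax''+Bx'+(C-R)x=0,\qquad x(0)=0,\quad x'(0)=u,$$

decays exponentially on $[0,\infty)$, together with its derivative. Multiply by $x^*$, integrate by parts and take real parts. The result is

$$-\int_0^\infty x'^*Ax'+\operatorname{Re}\int_0^\infty x^*(C-R)x=0.$$

Both terms are nonpositive, so $x\equiv0$ and $u=0$. The same argument on $(-\infty,0]$ applies to $\mathcal V_+$.

Each subspace thus has dimension at most $n$, hence exactly $n$, and is the graph of a holomorphic matrix $g_\pm(R)$. Any $X\in\Omega_\pm$ with $F(X)=R$ has its graph in $\mathcal V_\pm$, so $X=g_\pm(R)$. Therefore $\Omega_\pm=g_\pm(\mathbb B_\gamma)$ is a sheet. Theorem 3.1 gives the convergence statement and $\rho(S_\pm)\ge\gamma$.

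For the reverse inequality, note that $0$ minimizes $\lambda_{\max}(Q(\lambda))$ over real $\lambda$. By first-order perturbation theory, $B$ is not definite on $\ker(C+\gamma I)$. Choose a unit vector $v$ in this kernel with $v^*Bv=0$, and put $R_s=-s\gamma vv^*$. For $0\le s<1$, the matrix $Q(0)-R_s$ is negative definite, while

$$v^*(Q(\lambda)-R_s)v=\lambda^2v^*Av-(1-s)\gamma.$$

So $Q-R_s$ has a positive and a negative eigenvalue, both of modulus at most $\sqrt{(1-s)\gamma/(v^*Av)}$. For $X=g_\pm(R_s)$, one of them is a zero of $p_X$ and the other is a zero of $q_X$. Both tend to $0$ as $s\to1$.

If $g_\pm$ extended holomorphically to a larger ball, then $F'$ would be singular at $g_\pm(R_1)$ by (2.2). This is incompatible with $F\circ g_\pm=\mathrm{id}$. Theorem 3.1(ii) completes the proof. □

We turn to Algorithms 3.2 and 3.3 of [13]. Once $\|F(X)\|<\varepsilon_0$, they replace $T$ by

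$$T_1(X)=X+E\qquad\text{and}\qquad T_2(X)=X+E-F'(X)^{-1}[F(X+E)],$$

respectively. We call $\varepsilon_0>0$ *safe* for $T_m$ if the iteration $X_{k+1}=T_m(X_k)$ succeeds from every $X_0\in L_{\varepsilon_0}$ and never increases the residual norm.

**Theorem 3.4.** *Assume $n\ge2$ and (2.1), and let $m\in\{1,2\}$. A safe threshold for $T_m$ exists if and only if $\rho>0$. Every safe threshold is at most $\rho$.*

**Proof.** If $\rho>0$, then $L_r$ consists of $d$ sheets that shrink to the simple solvents as $r\to0$. Near these solvents $T_m$ converges [13], and $\|F(T_m(X))\|=O(\|F(X)\|^2)$. So all small thresholds are safe.

Now let $\varepsilon_0$ be safe. We must show that $\varepsilon_0\le\rho$. By Lemma 2.3, $F'$ is regular on $L_{\varepsilon_0}$, and $T_m$ maps this set holomorphically into itself.

Consider a curve in $L_{\varepsilon_0}$ with $F(X(s))=sR$. Differentiation gives $F'(X)[\dot X]=R$ and $F'(X)[\ddot X]=-2A\dot X^2$. Hence

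$$T_1(X)=X-s\dot X,\qquad T_2(X)=X-s\dot X+\tfrac12s^2\ddot X. \tag{3.3}$$

Such a curve is a branch of an algebraic function and has Puiseux expansions at its endpoints. If $X(s)\sim Ns^{-\alpha}$ as $s\downarrow0$, with $N\ne0$ and $\alpha>0$, then (3.3) multiplies the leading term by $1+\alpha$ or by $(1+\alpha)(2+\alpha)/2$. If $X(s)\sim N(1-s)^{-\alpha}$ as $s\uparrow1$, then the highest derivative in (3.3) dominates. At either endpoint, therefore,

$$X(s)\text{ unbounded}\quad\Longrightarrow\quad\|T_m(X(s))\|\to\infty. \tag{3.4}$$

*Case 1: $\rho=0$.* All solvents are simple, and there are fewer than $d$ of them. A smaller threshold is still safe, so we may assume that each solvent lies in a bounded sheet of $L_{\varepsilon_0}$. Let $W$ be the union of these sheets. A generic fiber of $F$ has $d$ points, so $W\ne L_{\varepsilon_0}$.

Every orbit enters $W$. Hence

$$O=\{X\in L_{\varepsilon_0}\setminus W:\ T_m(X)\in W\}$$

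is nonempty. It is open and closed in $L_{\varepsilon_0}$, and $F(O)$ is open. Choose $R\in F(O)$ with $P(R)\ne0$. After multiplying $R$ by a unimodular number close to 1, we have $P(sR)\ne0$ for $0<s\le1$.

By Lemma 2.5, this segment lifts to a curve $X(s)$ in $O$. A finite limit point as $s\downarrow0$ would be a solvent and would lie in the open set $W$. So $X(s)$ is unbounded. Now (3.4) contradicts the boundedness of $W$.

*Case 2: $0<\rho<\varepsilon_0$.* Choose $R$ with $\|R\|=\rho$ and $\nu(R)<d$. The sheets of $L_\rho$ give $d$ holomorphic solutions of $F(X(s))=sR$ on $|s|<1$. If all were bounded as $s\uparrow1$, they would converge to regular solutions of $F(X)=R$. These limits would be distinct by local injectivity, giving $\nu(R)=d$. Let $X(s)$ be an unbounded one, and put

$$\phi(s)=F(T_m(X(s)))/s.$$

This function is holomorphic on the unit disc, $\phi(0)=0$, and safety gives $\|\phi\|\le\rho$. The sets $L_r$ with $r<\rho$ are bounded, so (3.4) implies $\|\phi(s)\|\to\rho$ as $s\uparrow1$.

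Write $s=1-z^\ell$, with $\ell$ chosen so that $X$ is meromorphic in $z$ near $0$. On a small punctured disc we still have $F(X)=sR$ and $|s|\rho<\varepsilon_0$, so $\|\phi\|\le\rho$ there too. Thus $\phi$ extends holomorphically to $z=0$, where its norm attains the maximum $\rho$. By the maximum principle and the identity theorem, $\phi$ is constant. This contradicts $\phi(0)=0$. □

**Remark 3.1.** The usual descent safeguard recovers the whole radius: accept $T_m(X_k)$ if it halves the residual norm, and otherwise take $T(X_k)$. For $X_0\in L_\rho$, the residual tends to zero, either because infinitely many fast steps are accepted or by Theorem 3.1. The iterates then converge to a simple solvent, and eventually every fast step is accepted. The same holds on $\Omega_\pm$ if a fast step is also required to keep the spectrum in the chosen half-plane.

## 4. Examples

All statements in this section are obtained by exact calculation.

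**Example 4.1.** Consider (1.2). The eigenvalues $-1,-4$ share the eigenvector $e_1$, and $-3\pm\sqrt5$ share $e_2$. So $\rho=0$, and two of the six components of a small sublevel set contain no solvent.

Applying (3.3) to the curve $X_{sw}$ gives

$$E=\begin{pmatrix}0&-4/w\\-w&0\end{pmatrix},\qquad T_m(X_w)=\begin{pmatrix}-5&-4(m+1)/w\\0&0\end{pmatrix}.$$

At $T_m(X_w)$ the residual is $4I$, and the derivative is singular by (2.2). Thus both fast iterations break down at their second step, however small $w\ne0$ is. Since $E^2=4I$, the exact step length at $X_w$ satisfies $64t^3=(1-t)|w|^2$. It tends to $0$, rather than to $1$, with the residual.

Let $J=\{-1,-4\}$ and let $r$ be small. Then $X_w\in\Omega_J$ for $0<|w|<r$. We show that Algorithm 2.1 satisfies

$$\|X_k\|\to\infty\quad\text{and}\quad F(X_k)\to0\qquad\text{for every }X_0\in\Omega_J. \tag{4.1}$$

The first limit is Theorem 3.2(iii). For the second, take the eigenvectors

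$$v_j(R)=\left(1,\ \frac{R_{21}}{\lambda_j(R)^2+6\lambda_j(R)+4-R_{22}}\right)^T,\qquad j\in J.$$

They give

$$\delta_J(R)=R_{21}\bigl(\tfrac34+O(\|R\|)\bigr). \tag{4.2}$$

The $(2,1)$ entry of $F(X)=R$ reads $X_{21}(\operatorname{tr}X+6)=R_{21}$. On $\Omega_J$, the factor $\operatorname{tr}X+6$ is a holomorphic function of $R\in\mathbb B_r$ with value 1 at $0$. Hence $X_{21}\ne0$ on $\Omega_J$. Since $E=-\frac d{ds}X_J(sR)|_{s=1}$, we also have $|E_{21}|\le2|X_{21}|$ for small $r$. Consequently

$$(X_{k+1})_{21}=(1+\theta_k)(X_k)_{21},\qquad|\theta_k|\le2t_k,\quad1+\theta_k\ne0.$$

By (3.1) and (4.2), $\|X_k\|\to\infty$ forces $(X_k)_{21}\to0$. Therefore $\sum t_k=\infty$, and (2.4) proves (4.1). On this open set of starting matrices, every residual stopping test is eventually passed, although no solvent is approached.

**Example 4.2.** Example 4.1 of [13] has $A=B=I$ and $C=-(H^2+H)$, where $H$ is the Hilbert matrix. Let $m_1\le\dots\le m_n$ be the eigenvalues of $M=(H+\frac12I)^2$. By Theorems 3.1 and 3.2(i), $\rho$ is the distance from $M$ to the matrices that are singular or have a multiple eigenvalue. Hence

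$$\rho=\min\Bigl\{m_1,\ \tfrac12\min_i(m_{i+1}-m_i)\Bigr\}.$$

The lower bound follows from the Bauer–Fike theorem and continuity of eigenvalues. The first term is the distance to singularity. The second is attained by adding, in the plane of two eigenvectors whose eigenvalues differ by $2h$, the perturbation of norm $h$ shown here:

$$\begin{pmatrix}h&0\\0&-h\end{pmatrix}+\frac h2\begin{pmatrix}-1&1\\-1&1\end{pmatrix}=\frac h2\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

The sum is nilpotent. The spectrum of $H$ lies in $(0,\pi)$, so $\rho\to0$ as $n\to\infty$. In contrast, Theorem 3.3 gives $\rho(H)=m_1>\frac14$ for every $n\ge2$.

**Example 4.3.** The mass–spring problem in Example 4.3 of [13] has

$$A=I,\qquad C=\operatorname{tridiag}(-5,15,-5),\qquad B=2C-10(e_1e_1^T+e_ne_n^T).$$

The matrix $-Q(-5)$ is tridiagonal, with diagonal $(60,110,\dots,110,60)$ and off-diagonal entries $-45$. Gershgorin's theorem gives $\gamma\ge15$. For $v=n^{-1/2}(1,\dots,1)^T$ we have $v^TQ(\mu)v=\mu^2+10\mu+5+10/n$. Theorem 3.3 therefore yields

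$$15\le\rho(S_\pm)\le20-10/n\qquad(n\ge2).$$

Nevertheless $\rho=0$. The tridiagonal matrix $Q(\lambda)$ has nonzero off-diagonal entries unless $\lambda=-\frac12$, and $Q(-\frac12)$ is nonsingular. Every eigenvalue thus has geometric multiplicity one. Since the eigenvalues are semisimple, they are distinct.

The coefficients commute with reversal of the coordinates. Put $a=\lceil n/2\rceil$ and $b=\lfloor n/2\rfloor$. Then $2a$ eigenvectors lie in the $a$-dimensional symmetric subspace, and $2b$ lie in the $b$-dimensional antisymmetric one. A basis must use exactly $a$ of the former, so the Haar condition fails.

By Theorem 3.2(iii), the proportion of components of a small sublevel set that contain a solvent is at most

$$\binom{2a}a\binom{2b}b\bigg/\binom{2n}n\ \sim\ \frac2{\sqrt{\pi n}}.$$

On all the other components, Algorithm 2.1 diverges to infinity. This is consistent with the experiments in [13], which start from multiples of the identity and so preserve the reversal symmetry in exact arithmetic.

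**Remark 4.1.** In real arithmetic the divergence survives perturbation of the coefficients. For (1.2), and for Example 4.3 with $n\ge4$, *every sufficiently close real equation has a nonempty open set of real starting matrices from which Algorithm 2.1 diverges to infinity.*

First, some $\delta_J$ vanishes at $0$ with nonzero derivative. For (1.2), this is (4.2). In Example 4.3, two parallel eigenvectors would give a common eigenvector $v$ of $B$ and $C$, and hence of $e_1e_1^T+e_ne_n^T$. An eigenvector of $C$ has nonzero first entry, so the second and third entries of $v$ would vanish. This is impossible for an eigenvector of $C$.

Hence there is a minimally dependent set $K$ with $3\le|K|\le n$. The eigenvectors span $\mathbb C^n$, so $K$ extends to a set $J$ with $\operatorname{rank}V_J=n-1$. Let $c$ and $u^T$ be right and left null vectors of $V_J$. The derivative of $\delta_J$ is a nonzero multiple of $u^T\dot V_Jc$, which is nonzero by Lemma 2.6.

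Now fix a small $r$ and choose the eigenvectors real for real $R$. Then $\delta_J$ takes both signs on the real part of $\mathbb B_r$, and this remains true for nearby real coefficients. The real matrices $X_J(R)$ with $\delta_J(R)>0$, and those with $\delta_J(R)<0$, form two nonempty sets that are open and closed in $L_r\cap\mathbb R^{n\times n}$. At most one contains a solvent. By Lemma 2.2, an iteration started in a set without a solvent stays there and tends to infinity.

## 5. Conclusions

For $n\ge2$ and under (2.1), Newton's method with exact line searches succeeds on a whole component of a residual sublevel set exactly when $F$ maps that component biholomorphically onto the ball. This determines the residual radius, both for the equation and for each simple solvent. It also decides when the switching test of [13] admits a safe threshold.

For the mass–spring problem no threshold is safe on its own. The line search method does converge if the residual is below $\gamma\ge15$ and the spectrum of the starting matrix lies in one of the two half-planes of Theorem 3.3. The Schur form computed in a Newton step already supplies that spectrum.

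Beyond the radius, Theorem 3.1 gives at least one starting matrix from which the method breaks down or fails to converge. Theorem 3.2(iii) and Remark 4.1 give open sets of such matrices in particular cases. We have not determined whether failure can have positive measure for a generic complex equation.
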